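# Sharp Bin Sizes for Level-Set Forecasting from a Markov Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

The Level Set Forecaster (LSF) of Hasson, Wang, Januschowski and Gasthaus is designed for time series, but its consistency theory assumes independent samples. We determine how far that theory extends to one-lag forecasting of a stationary ergodic Markov chain on $[0,1]$ with a strictly monotone point predictor. Suppose the conditional distribution functions have modulus of continuity $\omega$, where $\omega(\delta)\ge\delta^\gamma$ near zero for some $\gamma<1$. For an independent stationary query, the critical order of the bin size is $\kappa_n=\min\{j:n\omega(2^{-j})\le j\}$. Sublinear bins of larger order give consistency. For diverging bins of smaller order, there is a chain on which the coverage of the prediction intervals tends to zero along a subsequence, although LSF is given the exact conditional mean, which is affine. On Hölder classes of exponent below one, the logarithmic condition of Hasson et al. is necessary and sufficient. Under their distributional assumptions alone, no diverging sublinear bin size works for all chains. Suitably rounding the exact conditional mean restores consistency.

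## 1 Introduction

LSF [1] sorts the training examples by their point predictions and groups them into bins of at least $k$ examples. Its forecast is the empirical distribution of the responses in the bin of the query. The consistency theorem in [1] takes $k=(\ln n)^2$. It is derived from a general result, Theorem 4 of that paper, which asks that the number of cells $t_n$ satisfy $t_n\ln n/n\to0$. Both results concern IID data.

When LSF is applied to a time series, each response returns as a feature. The responses can then influence the order of the examples, even if the point predictor involves no training. We measure this effect exactly in the one-lag setting.

The contributions are as follows.

1. We find the critical bin size for monotone predictors and independent queries, as a function of the continuity of the transition kernel (Theorem 1). On Hölder classes of exponent below one, the condition $t_n\ln n/n\to0$ cannot be weakened.
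2. We show that no diverging sublinear bin size suffices under the distributional assumptions of [1], either for an independent query (Corollary 1) or for the next step of the observed series (Theorem 2).
3. We show that rounding a fixed predictor that continuously determines the conditional law gives consistency, with any number of lags and no mixing assumption (Theorem 3).

Section 2 describes the setting, and Section 3 states the results. Section 4 gives the main construction, and Section 5 discusses earlier work. The remaining proofs are in Appendix A.

## 2 Level Set Forecaster on a Time Series

Let $(Z_t)_{t\in\mathbb Z}$ be a stationary ergodic Markov chain on a compact set $\mathcal S\subset[0,1]$, with kernel $P$ and marginal law $\pi$. The training data are $(X_t,Y_t)=(Z_t,Z_{t+1})$ for $1\le t\le n$. Write
$$p_y(x)=P(x,(-\infty,y]),\qquad m(x)=\int z\,P(x,dz).$$
The norm $\|\cdot\|$ denotes Kolmogorov distance, so $\|P(x,\cdot)-P(x',\cdot)\|=\sup_y|p_y(x)-p_y(x')|$. Throughout, the bin size $k=k_n$ is deterministic and satisfies
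$$k_n\to\infty,\qquad k_n/n\to0.$$

**Forming the bins.** Given a predictor $f$, LSF scans the distinct scores $f(X_t)$ in increasing order and closes a bin as soon as it holds at least $k$ examples. An incomplete last bin is joined to the previous one. Thus all but fewer than $2k$ members of any bin share a single score.

**Making a forecast.** A query $x$ is sent to the bin containing the score nearest to $f(x)$. The estimate $\hat\eta_y(x)$ is the fraction of the responses in that bin that are at most $y$. If $f$ is strictly monotone and the $X_t$ are distinct, then the following holds.

> **(R)** The bin of $x$ is a run of at least $k$ and fewer than $2k$ consecutive order statistics of $X_1,\dots,X_n$. It contains an immediate neighbour of $x$.

As in [1], let $(X,Y)$ be a copy of $(X_1,Y_1)$ independent of the training data, and put
$$R_n=\sup_y\mathbb E\,|\hat\eta_y(X)-p_y(X)|^2 .$$
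Let $R_n^+$ be the same quantity with $X$ replaced by the last observed value $Z_{n+1}$.

## 3 Main Theorem: The Critical Bin Size

A *modulus* is a nondecreasing function $\omega:(0,1]\to(0,1]$ with $\omega(0+)=0$ such that, for some $\gamma\in(0,1)$, we have $\omega(\delta)\ge\delta^\gamma$ for all small $\delta$. Let $\mathcal M(\omega)$ consist of the chains for which, with some constant $C$,
$$\|P(x,\cdot)-P(x',\cdot)\|\le C\,\omega(|x-x'|)\qquad(x\ne x').$$
This quantifies the equicontinuity required in Assumption 1a of [1]. Define
$$\kappa_n=\min\{j\in\mathbb N:\ n\,\omega(2^{-j})\le j\}.$$
Then $\kappa_n\to\infty$, and for large $n$,
$$n\le\kappa_n2^{\gamma\kappa_n}.\tag{1}$$

**Definition 1.** A chain is *regular* if it has the following properties.

1. Its conditional mean is $m(x)=(4+x)/9$, and every $P(x,\cdot)$ is atomless.
2. The functions $p_y$ are uniformly equicontinuous, and $\pi$ has support $\mathcal S$.
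3. It satisfies $\sup_x\|P^t(x,\cdot)-\pi\|\to0$ as $t\to\infty$.

A regular chain satisfies the distributional Assumptions 1a–1c of [1] on its state space. Indeed, balls of a given radius centred in $\mathcal S$ have mass bounded below, by compactness. Also, $p_y(x)$ is a uniformly equicontinuous function of $m(x)$.

**Theorem 1.** *Let $\omega$ be a modulus.*

**(a)** *If $k_n/\kappa_n\to\infty$, then $R_n\to0$ and $R_n^+\to0$ for every chain in $\mathcal M(\omega)$ and every strictly monotone predictor $f$, which may depend on the training data.*

**(b)** *If $\liminf k_n/\kappa_n=0$, there is a regular chain in $\mathcal M(\omega)$ on which LSF with $f=m$ fails as follows. Along a sequence of sample sizes $n_\ell$, with probability tending to one, all responses in the bin of $X$ lie in a deterministic interval $[0,\delta_\ell]$, where $\delta_\ell\to0$. Consequently $R_{n_\ell}\to1$, and the probability that $Y$ lies between the smallest and largest response in the bin tends to zero.*

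**(c)** *Let $\omega(\delta)=\delta^\gamma$ with $0<\gamma<1$. If $k_n/\ln n\not\to\infty$, there is a regular chain in $\mathcal M(\omega)$ for which $f=m$ gives $\limsup R_n>0$. Hence $R_n\to0$ for all chains in this class and all strictly monotone predictors if and only if $k_n/\ln n\to\infty$.*

Without ties, $t_n=\lfloor n/k_n\rfloor$, so the condition in (c) is exactly $t_n\ln n/n\to0$. Some values of the threshold are listed below.

| $\omega(\delta)$ | order of $\kappa_n$ | Does $k_n=(\ln n)^2$ suffice? |
|---|---|---|
| $\delta^\gamma$, $0<\gamma<1$ | $\ln n$ | yes |
| $\exp(-(\ln(1/\delta))^a)$, $0<a<1$ | $(\ln n)^{1/a}$ | yes if $a>1/2$, no if $a<1/2$ |
| $(1+\ln(1/\delta))^{-a}$, $a>0$ | $n^{1/(1+a)}$ | no |

**Corollary 1.** *For every sequence $k_n$ as in Section 2, the failure in Theorem 1(b) occurs on some regular chain.*

*Proof.* Put $j_n=\lceil\sqrt{nk_n}\rceil$ and
$$\omega(\delta)=\min\Big\{1,\ \max\big(\sqrt\delta,\ \sup\{2j_n/n:2^{-j_n}\le\delta\}\big)\Big\}.$$
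This is a modulus, since $j_n/n\to0$. For large $n$ we have $n\omega(2^{-j_n})>j_n$. Hence $\kappa_n>j_n$, and $k_n/\kappa_n\to0$. $\square$

Failure also occurs when LSF forecasts the series on which it was trained.

**Theorem 2.** *For every sequence $k_n$ as in Section 2, there is a regular chain such that, with $f=m$ and for infinitely many $n$,*
$$\mathbb P\Big(\hat\eta_{1/2}(Z_{n+1})-p_{1/2}(Z_{n+1})\ge\tfrac1{12}\Big)\ge\tfrac1{600}.$$

A small change to the algorithm removes both failures.

**Theorem 3.** *Let $(X_t,Y_t)$ be stationary and ergodic in $\mathbb R^d\times\mathbb R$, with*
$$\mathbb P\big(Y_t\le y\mid X_t,(X_s,Y_s)_{s<t}\big)=p_y(X_t).$$
*Let $f$ be a fixed bounded measurable function such that the $p_y(x)$ are uniformly equicontinuous functions of $f(x)$. If $B_n\to\infty$ and $B_n=o(k_n)$, then LSF with predictor $2^{-B_n}\lfloor2^{B_n}f\rfloor$ satisfies $R_n\to0$ and $R_n^+\to0$, the latter with query $X_{n+1}$.*

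For $f=m$, the continuity hypothesis is Assumption 1c of [1], taken over all $y$. For the chains in any $\mathcal M(\omega)$ one can take $f(x)=x$, which requires no knowledge of the chain.

**Remark 1.** The lower bounds are caused by dependence alone. For IID pairs with the same law and $f=m$, the bins are determined by the features. The conditional variance of $\hat\eta_y$ is then at most $1/(4k_n)$, and Lemma 3 below gives consistency for every $k_n$ as in Section 2.

**Remark 2.** The lower bounds use only property (R), so they also hold for the $k_n$-nearest-neighbour estimate. In particular, for every $k_n$ as in Section 2, nearest-neighbour autoregression is inconsistent on some regular chain.

**Remark 3.** The examples live on Cantor sets, and we claim no rate in Definition 1(3). The spacing Assumption 2c of [1] therefore fails for them. Its purpose is to make the bins localize, and they do localize here (Lemma 3). We do not settle the Lipschitz case, the boundary $k_n\asymp\kappa_n$ outside the Hölder classes, or the exact threshold for $R_n^+$.

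## 4 Method of Proof: Store a Binary Search in the Digits of the State

The chain will run binary searches that sort its own responses, placing unrepresentative examples on both sides of the query. Corrupting a bin takes about $k$ bits of memory. Continuity allows information stored at binary depth $j$ to redirect probability about $\omega(2^{-j})$ per step. Collecting $k$ redirected examples in $n$ steps leads to the balance $n\omega(2^{-k})\approx k$.

### 4.1 Chains with Programmable Digits

We encode sequences of symbols, drawn from finite ordered alphabets of size at least two, as points of $[0,1]$. A symbol with $a$ possible values divides the current interval into $2a-1$ equal parts and selects one of the odd-numbered parts. The resulting points form a Cantor set $\mathcal S$, ordered lexicographically. The intervals obtained after a given number of symbols are called *cylinders*. If they have length $\Delta$, any two of them are at distance at least $\Delta$.

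A half-line consists of whole cylinders and part of at most one more. Suppose two laws have marginals on the first $i$ symbols within total variation distance $\varepsilon$, and both give each corresponding cylinder mass at most $\varepsilon'$. Then
$$\text{their Kolmogorov distance is at most }\varepsilon+\varepsilon'.\tag{2}$$

Our states are $x=(b,w_1,w_2,\dots)$, where $b\in\{0,1\}$. The block of *level* $\ell$ has five symbols, $w_\ell=(g,v,s,h,c)$:

- The *pads* $g$ and $h$ have $G_\ell$ and $H_\ell$ values.
- The symbol $v=(\sigma,e,\tau)$ is a lexicographically ordered triple. It consists of a *site* $\sigma\in\{1,\dots,N_\ell\}$, a *side* $e\in\{-1,0,1\}$ and a *home* $\tau\in\{1,\dots,N_\ell\}$.
- The *slot* $s$ is an integer with $|s|<2^{L_\ell}$.
- The *memory* $c$ ranges over a finite set.

The *address* at level $\ell$ is $u=(b,w_1,\dots,w_{\ell-1},g)$. Let $\Delta_\ell$ be the cylinder length after block $\ell$, with $\Delta_0=1/3$.

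Given the current state and the next first symbol $b'$, the next blocks are generated in order. At level $\ell$ the pads are uniform. With probability $\theta_\ell>0$ there is a *reset*, which draws $(v,s,c)$ uniformly. Otherwise $(v,s,c)$ is given by a possibly randomized *rule*, whose inputs are the old $(v,c)$ and the new address at this level. All auxiliary randomness is fresh and independent.

Let $P_{b'}(x,\cdot)$ be the resulting law and $\mu_{b'}(x)$ its mean. Then $\mu_0\in[0,1/3]$ and $\mu_1\in[2/3,1]$. Define
$$q(x)=\frac{\mu_1(x)-(4+x)/9}{\mu_1(x)-\mu_0(x)},\qquad P=qP_0+(1-q)P_1.\tag{3}$$
This choice makes $m(x)=(4+x)/9$ and $p_{1/2}=q$.

**Lemma 1.** *For any rules, $1/6\le q\le5/6$, and the following hold.*

1. *$\|P(x,\cdot)-P(x',\cdot)\|\le|x-x'|+2\max_b\|P_b(x,\cdot)-P_b(x',\cdot)\|$.*
2. *For each $\ell\ge0$ there is a function $q_\ell(b,w_1,\dots,w_\ell)\in[1/6,5/6]$, determined by the first $\ell$ levels, such that $q_\ell\le q\le q_\ell+8\Delta_\ell$.*
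3. *From every state, each level-$\ell$ address has probability at least $\rho_\ell>0$ at the next step. Here $\rho_\ell$ depends only on $G_\ell$ and the earlier levels.*
4. *If $\Delta_\ell\le\theta_1\cdots\theta_\ell/\ell$ for all $\ell$, the chain is regular.*

The proof is in Appendix A.1.

### 4.2 Sorting the Responses

Fix a level and drop its subscript. A *zone* is the set of states with a given address $u$, site $\sigma$ and side $e=\pm1$. The *centre* $(u,\sigma,0)$ lies between the zones $(u,\sigma,-1)$ and $(u,\sigma,1)$.

A *search* in a zone has $L$ rounds. Round $i$ consists of $r$ visits, called *probes*, to slot $es_i$. The responses to these probes determine whether the round *succeeds*. Set $s_1=2^{L-1}$ and, for $i<L$,
$$s_{i+1}=\begin{cases}s_i+2^{L-1-i}&\text{after a success,}\\ s_i-2^{L-1-i}&\text{after a failure.}\end{cases}$$
Call a search *good* if at least $2k$ of its probes belong to successful rounds.

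**Lemma 2.**

1. *If each round succeeds with conditional probability at least $\beta$, and $L=\lceil4k/(\beta r)\rceil$, then a search is good with probability at least $1-\exp(-k/(2r))$.*
2. *Suppose the sample points in a zone have a common home and are exactly the probes of one or more good searches. Then the $2k$ of them nearest the centre belong to successful rounds.*

*Proof.* The number of successes stochastically dominates $\mathrm{Bin}(L,\beta)$, whose mean is at least $4k/r$. Chernoff's bound gives the first claim.

Each step of a search exceeds the sum of all later steps. Thus all slots after a success are farther from the centre than the successful slot, and all slots after a failure are nearer than the failed slot. The slots of one search are therefore distinct, and each successful slot is nearer the centre than each failed slot. So any probe in a failed round has at least $2k$ probes between it and the centre. $\square$

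### 4.3 Proof of the Lower Bounds in Theorem 1

We treat (b) and (c) together. Choose an infinite set $\mathcal N$ of sample sizes, integers $j=j_n$ and a constant $r$ as follows.

- **Case (b).** Let $k_n/\kappa_n\to0$ on $\mathcal N$. Take $j=\kappa_n-1$ and $r=1$.
- **Case (c).** Let $k_n\le C_0\log_2n$ on $\mathcal N$. Take $j=\lceil\lambda\log_2n\rceil$, where $1<\lambda<1/\gamma$. Take an integer $r>48C_0/(1-\gamma)$ so large that $\mathbb P(\mathrm{Bin}(r,p)\ge rp+1)\ge1/3$ for all $p\in[1/6,5/6]$. This is possible by the Berry–Esseen theorem.

In both cases, along $\mathcal N$,
$$n\omega(2^{-j})/k_n\to\infty,\qquad n2^{-j}\to0.\tag{4}$$
In case (b) these follow from the minimality of $\kappa_n$ and from (1).

We construct the levels inductively. Level $\ell$ is designed for one sample size $n=n_\ell\in\mathcal N$ with $n_\ell>n_{\ell-1}$. Every requirement below that $n$ be large depends only on choices already made, and not on later levels.

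**Step 1: the rule.** Take $N=\ell+1$. Since $\omega(\delta)/\delta\to\infty$ as $\delta\to0$, we can choose $G\ge2$ with
$$\frac1G\le\omega\Big(\frac{\Delta_{\ell-1}}{12GN^2}\Big).\tag{5}$$
This fixes $\rho=\rho_\ell$ and the number $A$ of zones, independently of $n$.

In case (b), a round succeeds if its response has the smallest level-$\ell$ address. Put $\beta=\rho$. In case (c), a round at address $u$ succeeds if at least $rq_{\ell-1}(u)+1$ of its responses have first symbol $0$. Put $\beta=1/3$. By Lemma 1, each round succeeds with conditional probability at least $\beta$. Set
$$L=\Big\lceil\frac{4k}{\beta r}\Big\rceil,\qquad\alpha=\frac{2(A+1)rL}{\rho n},\qquad\theta=\frac1{2\ell n}.$$

The rule runs one search at a time and cycles through all the zones. The memory records:

- the current zone and the outcomes of its completed rounds;
- the numbers of answered probes and favourable responses in the current round;
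- whether the current state is a probe.

It needs at most $2Ar^22^L$ values.

At each transition without a reset, the rule first reads the response to any pending probe from the new address and updates the search. It then tosses a coin with probability $\alpha$ of heads. If the coin shows heads and the new address is that of the current zone, the new state is the next probe of the search, and the home $\tau$ is retained. Otherwise the new state is *ordinary*, meaning $v=(\tau,0,\tau)$ and $s=0$.

**Step 2: the second pad.** For large $n$, the choices above give $2L\le(1-\gamma)j/2$. We have $\Delta_\ell=D/(2H-1)$, where $D\ge c_\ell4^{-L}$ and $c_\ell>0$ does not depend on $n$. Let $H$ be the largest integer for which $\Delta_\ell\ge2^{-j}$. Then
$$2H+1>D2^j\ge c_\ell2^{(1+\gamma)j/2}.$$
So $H\ge2^{\gamma j}$ and $\Delta_\ell\le2^{1-j}$ for large $n$. Since $\alpha=O(k/n)$ at a fixed level, (4) gives, for large $n$,
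$$\max(\alpha,1/H)\le\omega(\Delta_\ell),\qquad\alpha\le1/\ell,\qquad\Delta_\ell\le\theta_1\cdots\theta_\ell/\ell.\tag{6}$$
By Lemma 1, the completed chain is regular.

**Step 3: the chain belongs to $\mathcal M(\omega)$.** Suppose $x$ and $x'$ first differ in block $\ell$. Under $P_b(x,\cdot)$ and $P_b(x',\cdot)$, the new level-$\ell$ address has the same law.

If $x$ and $x'$ differ in $g$ or $v$, then $|x-x'|\ge\Delta_{\ell-1}/(12GN^2)$. By (2) and (5),
$$\|P_b(x,\cdot)-P_b(x',\cdot)\|\le1/G\le\omega(|x-x'|).$$

Otherwise they have the same home, and $|x-x'|\ge\Delta_\ell$. Use the same randomness for both transitions. Unless the level-$\ell$ probe coin shows heads, the new states agree through the pad $h$. By (2) and (6),
$$\|P_b(x,\cdot)-P_b(x',\cdot)\|\le\alpha+1/H\le2\omega(|x-x'|).$$

States with different first symbols are at distance at least $1/3$, and $\delta/\omega(\delta)$ is bounded. Lemma 1(1) now proves the claim.

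**Step 4: the training sample.** With probability at least $1-1/\ell$ there is no level-$\ell$ reset at times $1,\dots,n+1$. We may therefore work with the process in which these resets are suppressed after time $0$. The bounds on addresses and successes still apply to it. All training features then have the same home $\tau_0$.

At each step, the conditional probability of a probe lies between $\alpha\rho$ and $\alpha$. By binomial comparison, with probability tending to one as $n\to\infty$, the number of probes at times $1,\dots,n$ lies between $(A+1)rL$ and $2\alpha n$.

On this event, every zone has a search lying entirely within the sample. At most $Q=\lceil4(A+1)/\rho\rceil+2$ searches meet the sample, and only the first and last can be incomplete. Since $Q$ does not depend on $n$, Lemma 2(1) shows that all the complete searches are good with probability tending to one.

These estimates are uniform over the initial state and the later levels. Choose $n$ so large that they fail with probability at most $1/\ell$, and that $2Qr/k\le1/\ell$.

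**Step 5: the query.** Under $\pi$, the home is uniform, because it was drawn at the last reset. The state is ordinary with probability at least $1-\theta-\alpha$. Hence, except with probability $\theta+\alpha+3/N$, the query $X$ lies in a centre $(u,\tau,0)$ whose site differs from $\tau_0$ and from the sites of the incomplete searches. The total exceptional probability in Steps 4 and 5 is at most $7/\ell$.

Outside the exceptional events, this centre contains no training feature, and Lemma 2(2) applies to both adjacent zones. The features are almost surely distinct, since the kernel is atomless. By (R), every member of the bin of $X$ is a probe from a successful round at address $u$.

In case (b), all responses in the bin lie in the cylinder $[0,\delta_\ell]$ of the smallest address. Because of the pads, this interval has probability at most $2^{-\ell}$ under every $P(x,\cdot)$. So $\hat\eta_{\delta_\ell}(X)=1$, while $p_{\delta_\ell}(X)\le2^{-\ell}$. This proves (b).

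In case (c), the bin contains all the sample points of every slot that it meets, except possibly its first and last slots. Each slot holds at most $Qr$ points. Thus all but $2Qr$ members of the bin form whole successful rounds, and
$$\hat\eta_{1/2}(X)\ge\Big(q_{\ell-1}(u)+\frac1r\Big)\Big(1-\frac1\ell\Big)\ge p_{1/2}(X)+\frac1r-8\Delta_{\ell-1}-\frac2\ell.$$
Hence $\limsup R_n\ge r^{-2}$. The sufficiency statement in (c) follows from (a), since $\kappa_n\asymp\ln n$. $\square$

## 5 Related Work

The closest negative result is due to Györfi, Morvai and Yakowitz [2], who show that partitioning estimates can be inconsistent on ergodic time series. Their examples use deterministic dynamics and partitions tailored so that the cell of the query is empty. LSF chooses its own intervals and never has an empty bin. In our examples the bin is large and close to the query, and its responses are nevertheless unrepresentative.

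Nobel [3] rules out regression estimates that are consistent for all ergodic processes. That result does not apply to our classes, on which Theorem 3 supplies a consistent estimate. Hanneke [4] gives a nonstationary process on which the one-nearest-neighbour rule fails.

On the positive side, Yakowitz [5] studies nearest neighbours for Harris recurrent chains. Kulkarni and Posner [6] allow arbitrary features, under a conditional independence assumption that excludes feedback from responses to later features. Yakowitz, Györfi, Kieffer and Morvai [7] obtain consistent truncated partition and kernel estimates for ergodic data and Lipschitz regression functions. They report that their technique does not handle nearest neighbours. Remark 2 shows that the usual nearest-neighbour estimate can fail even when the regression function is affine. Gupta and Ramdas [8] analyse equal-mass binning for IID data, and Gao, Hou and Lin [9] study nearest-neighbour radii under dependence. We know of no earlier matching bounds on the bin size in terms of the continuity of the kernel.

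Several ingredients are borrowed. Binary search is the classical obstruction to learning thresholds online [10]. It also appears in work on uniform martingale laws [11] and adversarial sampling [12]. The grid in Appendix A.2 is akin to the discretizations of smoothed online learning [13]. Assigning one stage of a construction to each bad sample size is familiar from cutting and stacking [14]. The new step is to realize the search within one scalar stationary chain, with a prescribed modulus and an affine mean, at a cost that matches the upper bound.

## A Proofs

### A.1 Proof of Lemma 1

Consider $(\mu_1-m)/(\mu_1-\mu_0)$ on the box $\mu_0\in[0,1/3]$, $\mu_1\in[2/3,1]$, $m\in[4/9,5/9]$. It increases in $\mu_0$ and $\mu_1$ and decreases in $m$, and its range is $[1/6,5/6]$. Its derivative in $m$ has absolute value at most $3$. Its other two partial derivatives sum to $1/(\mu_1-\mu_0)\le3$. Thus
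$$|q(x)-q(x')|\le\tfrac13|x-x'|+3\max_b|\mu_b(x)-\mu_b(x')|.$$

**Part 1.** The laws $P_b(x,\cdot)$ live on an interval of length $1/3$, so $|\mu_b(x)-\mu_b(x')|\le\frac13\|P_b(x,\cdot)-P_b(x',\cdot)\|$. Combine this with the last display and (3).

**Part 2.** In (3), replace the current and next states by the left endpoints of their cylinders after block $\ell$. The resulting function $\bar q_\ell$ depends only on the first $\ell$ levels. The same derivative bounds give $|q-\bar q_\ell|\le4\Delta_\ell$. Take $q_\ell=\max(1/6,\bar q_\ell-4\Delta_\ell)$.

**Part 3.** If block $i$ has $a_i$ possible values, resets at all earlier levels give $\rho_\ell=(6G_\ell)^{-1}\prod_{i<\ell}(\theta_i/a_i)$.

**Part 4.** Because of the pads, each cylinder after block $\ell$ has transition probability at most $2^{-\ell}$. So the kernel is atomless. If $|x-x'|<\Delta_\ell$, the two states agree through block $\ell$. Then (2) and Part 2 give
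$$\|P(x,\cdot)-P(x',\cdot)\|\le8\Delta_\ell+2^{-\ell}.$$
This proves uniform equicontinuity. The kernel is therefore Feller on a compact space, and it has a stationary law $\pi$. By Part 3, $\pi$ has full support.

Run two copies of the chain, started from $x$ and from $\pi$. Give them the same auxiliary randomness, and couple their first symbols maximally. From any pair of states, they agree through block $\ell$ after one step with probability at least $a=\theta_1\cdots\theta_\ell/3$. Once they agree, the agreement is lost with probability at most $8\Delta_\ell$ per step. By (2), for $t\ge1$,
$$\sup_x\|P^t(x,\cdot)-\pi\|\le(1-a)^t+8\Delta_\ell/a+2^{-\ell}\le(1-a)^t+24/\ell+2^{-\ell}.$$
Let $t\to\infty$ and then $\ell\to\infty$. This proves Definition 1(3). It also shows that the stationary law is unique, and hence ergodic. $\square$

### A.2 Proofs of Theorem 1(a) and Theorem 3

We first show that the bins localize.

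**Lemma 3.** *Let $(V_t)$ be a real stationary ergodic sequence with marginal law $\nu$. Let $V$ be either $V_{n+1}$ or an independent draw from $\nu$. Run LSF with scores $\varphi_n(V_t)$, where $\varphi_n$ is monotone, may depend on the data, and has level sets of diameter at most $\zeta_n\to0$. For every $\delta>0$, the fraction of the bin of $V$ with $|V_t-V|>\delta$ tends to zero in probability.*

*Proof.* By stationarity, index the sample by $-n,\dots,-1$, so that the query does not depend on $n$. By the ergodic theorem, almost surely every atom and every rational interval of positive mass has a positive limiting frequency. Work on this event.

If $V$ is an atom, its bin contains at least $cn$ copies of $V$ for some $c>0$ and all large $n$. All but fewer than $2k$ members of the bin must then have the score of $V$. The fraction farther than $\zeta_n$ from $V$ is at most $2k/(cn)$.

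Otherwise, almost surely $\nu$ charges both $(V-\varepsilon,V)$ and $(V,V+\varepsilon)$ for every $\varepsilon>0$, since the complement of its support has countably many components. Choose disjoint closed rational intervals $I_1<I_2<I_3$ of positive mass in $(V,V+\delta)$. Choose three more in $(V-\delta,V)$. For large $n$, each contains at least $2k$ sample points.

The two innermost intervals contain sample points on either side of $V$. By monotonicity, the bin contains a sample point lying weakly between these two. If it also contained a point beyond $V+\delta$, it would contain all the sample points in $I_2\cup I_3$. Once $\zeta_n<\operatorname{dist}(I_2,I_3)$, these two intervals share no score. This contradicts the fact that all but fewer than $2k$ members share one score. The left side is symmetric. $\square$

For a measurable set $J$ of features, put
$$M(J)=\sum_{t=1}^n\mathbf 1_{X_t\in J},\qquad S_y(J)=\sum_{t=1}^n\mathbf 1_{X_t\in J}\big(\mathbf 1_{Y_t\le y}-p_y(X_t)\big).$$
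By Lemma 3 and equicontinuity, the average of $p_y(X_t)$ over the bin approaches the value of $p_y$ at the query, in probability and uniformly in $y$. All errors are bounded by one. It therefore suffices to show that the maximum of $|S_y(J)|/M(J)$ over the bins tends to zero in probability, with bounds that do not depend on $y$.

For fixed $J$, Hoeffding's lemma and successive conditioning give
$$\mathbb E\exp\big(\pm8\varepsilon S_y(J)-8\varepsilon^2M(J)\big)\le1.$$
Hence
$$\mathbb P\big(|S_y(J)|>\varepsilon M(J)+\varepsilon k\big)\le2\exp(-8\varepsilon^2k).\tag{7}$$

**Proof of Theorem 3.** Lemma 3 applies with $V_t=f(X_t)$. Each bin is determined by an interval of rounded scores, and there are $O(4^{B_n})$ such sets. Since $B_n=o(k_n)$, a union bound in (7) shows that $|S_y(J)|\le2\varepsilon M(J)$ for all bins, with probability tending to one. $\square$

**Proof of Theorem 1(a).** Lemma 3 applies with $V_t=X_t$. Put $j=\kappa_n$, and choose a $2^{-j}$-net of $\mathcal S$ with at most $2^j$ points. For each net point $x$, mark the quantiles of $P(x,\cdot)$ at levels $1/n,2/n,\dots,1$. Also mark $0$ and $1$.

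The marked points and the open intervals between them divide $[0,1]$ into deterministic pieces. By (1), there are at most $\exp(C_1j)$ pieces, for a constant $C_1$.

Each open piece $I$ has mass at most $1/n$ from every net point. From an arbitrary state, therefore,
$$P(x,I)\le1/n+2C\omega(2^{-j})\le(1+2Cj)/n.$$
Successive conditioning gives $\mathbb E\exp M(I)\le\exp(2+4Cj)$. Since $j=o(k)$, with probability tending to one every open piece contains at most $\varepsilon k$ features.

There are at most $\exp(2C_1j)$ unions of consecutive pieces. By (7), with probability tending to one each such union $J'$ satisfies $|S_y(J')|\le\varepsilon M(J')+\varepsilon k$.

Because $f$ is strictly monotone, every bin consists of the examples in some closed interval $J$, with $M(J)\ge k$. This interval is a union of consecutive pieces together with parts of at most two open pieces. On the two events above,
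$$|S_y(J)|\le\varepsilon M(J)+3\varepsilon k\le4\varepsilon M(J).$$
Since $\varepsilon>0$ is arbitrary, the proof is complete. $\square$

### A.3 Proof of Theorem 2

We use the framework of Section 4.1 with a different rule. Having fixed the earlier levels, choose $n=n_\ell$ large and set
$$G=2,\quad N=n+1,\quad r=1,\quad L=24k,\quad k'=\lfloor k/12\rfloor,\quad\theta=\frac1{2\ell n}.$$
The number $U$ of addresses does not depend on $n$. A round succeeds if its response has first symbol $0$, so Lemma 2 applies with $\beta=1/6$.

Each address has its own program, which advances whenever that address occurs. The program cycles through the $N$ sites. At each site it makes a *pass* of $W=2L+k'$ visits: a search in the left zone, a search in the right zone, and then $k'$ visits to the centre, in slot $0$. The rule always writes home $1$.

The memory stores the states of all the programs and the address of any pending probe. As before, a pending probe is resolved at the start of the next transition. Choose $H$ so large that $\Delta_\ell\le\theta_1\cdots\theta_\ell/\ell$. The chain is then regular.

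With probability at least $1-1/\ell$ there is no level-$\ell$ reset at times $1-n,\dots,n$. On this event, at least $n/W-2U$ passes lie entirely within times $1,\dots,n$.

Suppose both searches of such a pass are good, and let $t$ be one of its centre visits. Train LSF on the pairs at times $t-n,\dots,t-1$, and query it at $Z_t$. The program cannot return to a site within this window. The training features with the address and site of $Z_t$ are thus the probes of the two searches and fewer than $k'$ earlier centre visits.

By Lemma 2(2) and (R), all members of the bin other than these centre visits are successful probes. Therefore
$$\hat\eta_{1/2}(Z_t)\ge1-k'/k\ge\tfrac{11}{12}\ge p_{1/2}(Z_t)+\tfrac1{12}.\tag{8}$$

In the process with level-$\ell$ resets suppressed after time $-n$, at most $n/W+U$ passes begin at times $1,\dots,n$. By Lemma 2(1), each has conditional probability at most $2\exp(-k/2)$ of containing a search that is not good.

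By stationarity, the probability that the forecast at time $t$ has error at least $1/12$, as in (8), does not depend on $t$. Averaging over $1\le t\le n$ bounds it below by
$$\frac{k'}n\Big[\Big(1-\frac1\ell\Big)\Big(\frac nW-2U\Big)-2\exp(-k/2)\Big(\frac nW+U\Big)\Big].$$
This bound does not depend on later levels, and it tends to $(1-1/\ell)/577$ as $n\to\infty$. Choosing each $n_\ell$ large enough makes it exceed $1/600$ for all sufficiently large $\ell$. $\square$
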